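\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\begin{document}
\title{The Limits of Semidefinite Regularization\\ for a Log-Concave Data Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convex regularizers are usually learned within a family whose description guarantees convexity, such as dictionaries, linear images of nuclear norm balls, or input convex ReLU networks. All of these have semidefinite representations. We ask whether such families can approach the optimal regularizer of a data source when the source is log-concave, so that the optimum is itself convex. We show that they cannot. There are well-conditioned log-concave sources on $\R^d$ for which no regularizer with a semidefinite representation of size $\exp(d^{1/3})$ is asymptotically better than the Euclidean norm. Yet a convex regularizer that can be evaluated in polynomial time gains order $d$ in log-likelihood, which is the largest order possible. For the same sources, no such semidefinite regularizer denoises better than linear shrinkage to leading order, although a convex regularizer does. These results are unconditional. They follow from an invariance principle for convex functions with small semidefinite representations. Its main ingredient is that a bounded positive semidefinite matrix function on a product space, once slightly smoothed, is very close to a sum of squares of low degree.
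\end{abstract}

{\small\textbf{2020 AMS Mathematics Subject Classification:} 52, 68, 90}

\section{Introduction}

Much of the appeal of convex regularization in inverse problems is that it leads to optimization problems that can be solved reliably. When a regularizer is learned from data, its convexity is normally secured by the way it is written down. Dictionary learning produces a linear image of an $\ell_1$-ball. Its semidefinite analogue produces a linear image of a nuclear norm ball \cite{SC}. An input convex ReLU network computes the value of a linear program \cite{AXK,Muk}. In each case the regularizer is described by a linear matrix inequality with auxiliary variables.

Leong, O'Reilly, Soh and Chandrasekaran \cite{LOSC} identified the optimal regularizer of a data source among all gauges of star bodies, and characterized the sources for which it is convex. They close by asking how this optimum compares with the best regularizer available in a given computational model. Log-concave sources are the most favorable case. Convexity costs nothing for them, and a regularizer only has to be accurate on typical data. One might therefore expect a large enough dictionary, network or semidefinite program to come close to the optimum. In this paper we show that, on some of these sources, all such models of size up to $\exp(d^{1/3})$ perform as if the data were white noise.

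\subsection{Optimal Regularization under a Computational Constraint}

For a distribution $P$ on $\R^d$ and a star body $K$ with gauge $\|\cdot\|_K$, let $F(K;P):=\E_P\|x\|_K$. It is shown in \cite{LOSC} that maximizing the likelihood of the density proportional to $e^{-\|x\|_K}$ amounts to solving
\[
F_*(P):=\inf\{F(K;P): K\text{ is a star body},\ \vol_d(K)=1\}.
\]
Losing a factor $\lambda$ in this objective means losing $d\log\lambda$ in log-likelihood. If $P$ has a density $\varphi$, the minimizer is a dilate of the body with radial function $(\int_0^\infty r^d\varphi(ru)\,dr)^{1/(d+1)}$, provided this function is positive and continuous \cite[Theorem 3]{LOSC}. For even log-concave $\varphi$ this is a convex body, by a theorem of Ball \cite{Ball}.

A set $S$ is a \emph{spectrahedral shadow of size $N$} if
\[
S=\{z: L(z,u)\succeq0\text{ for some }u\},
\]
where $L$ is an affine map into the symmetric $N\times N$ matrices. We then say that $S$ has size at most $N$. The size of a convex function is that of its epigraph. The coefficients of $L$ are unrestricted and may depend on $P$ in any way. Dictionaries with $n$ atoms, linear images of the $n\times n$ nuclear norm ball, and input convex ReLU networks with $n$ neurons and any depth all have size $O(n)$. We write $F_N(P)$ for the infimum of $F(K;P)$ over unit-volume convex bodies of size at most $N$ with the origin in their interior. For a closed proper convex function $f$, let $\prox_f(y)$ be the minimizer of $\frac12|x-y|^2+f(x)$.

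\begin{theorem}\label{thm:main}
There are absolute constants $\beta,c>0$ and, for all large $d$, distributions $P_d$ on $\R^d$ with the following properties. The density $e^{-V}$ of $P_d$ is even and is supported on a convex body, on which $\frac12I\preceq\nabla^2V\preceq2I$. It can be evaluated with $O(d^4)$ operations. As $d\to\infty$, with $N=\exp(d^{1/3})$:
\begin{enumerate}
\item[(a)] We have
\[
F_N(P_d)\to\sqrt{2\pi e},\qquad F_*(P_d)\to e^{-\beta^2/2}\sqrt{2\pi e}.
\]
The first limit is achieved by the Euclidean ball, and the second by a dilate of a sublevel set of $V$.
\item[(b)] Let $Y=X+G$, where $X\sim P_d$ and $G\sim\mathcal N(0,I)$ are independent. Uniformly over closed proper convex functions $f$ of size at most $N$,
\[
\E|\prox_f(Y)-X|^2\geqslant(\tfrac12-o(1))\,d.
\]
The linear estimator $Y/2$ achieves this bound. Some convex regularizer has error at most $(\frac12-c)d$.
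\end{enumerate}
\end{theorem}

A constant factor is the most that can be lost in (a). By the slicing theorem \cite{KL}, in the entropic form of \cite{BM}, an ellipsoid is optimal up to an absolute constant for every centered log-concave source. For $P_d$, semidefinite models recover a vanishing fraction of what the ellipsoid loses.

Both lower bounds come from one statement. Call a convex function $f:\R^d\to\R$ \emph{admissible} if every subgradient at every point $x$ has norm at most $\sqrt d+|x|$. The natural scale of such functions is $d$. Let $\gamma$ be the standard Gaussian measure on $\R^d$.

\begin{theorem}\label{thm:white}
For the sources of Theorem \ref{thm:main}, we have $|\E_{P_d}f-\E_\gamma f|=o(d)$, uniformly over admissible functions $f$ of size at most $\exp(d^{0.34})$.
\end{theorem}

\subsection{Our Contributions}

In Section \ref{sec:sos} we prove the main analytic result. After a small amount of noise, a bounded function with positive semidefinite values is close to a sum of squares of functions of degree $k$. Apart from logarithms in the exponent, the error decays like $\exp(-k^{2/5})$. This decay is fast enough to absorb factors that are polynomial in the order of the matrices.

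In Section \ref{sec:inv} we deduce an invariance principle. Suppose that a source can be moved onto a product measure by a small perturbation, where the perturbation need only satisfy the positivity conditions of a sum-of-squares relaxation. Then admissible functions of moderate size have nearly the same mean under the two measures.

In Sections \ref{sec:source} and \ref{sec:coupling} we construct the sources and the perturbation. The sources are Gaussians modified by many weak interactions with random signs. Cancellation between the signs makes them log-concave. The perturbation removes the bias of each interaction by imposing parity constraints on the signs of a small additive noise. Section \ref{sec:cons} derives Theorem \ref{thm:main}.

\subsection{Related Work}

\subsubsection{Optimal Regularizers}

The framework of \cite{LOSC} has been extended to critic-based losses \cite{LOS1}, to distributional robustness and convexity constraints \cite{LOS2}, and to gradient flows over convex bodies \cite{MLS}. Optimality for recovery of a model set is studied in \cite{TGV}. Celentano and Montanari \cite{CM} prove a gap between convex and Bayes-optimal estimation that is caused by a failure of log-concavity. The gap studied here lies within the class of convex regularizers.

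\subsubsection{Lower Bounds for Convex Representations}

The size of a spectrahedral shadow is governed by factorizations of its slack matrix \cite{Yan,GPT}. Bri\"et, Dadush and Pokutta \cite{BDP} proved exponential lower bounds for some polytopes by counting. Counting does not reach our sources, which are specified by $O(d^4\log d)$ bits. Lee, Raghavendra and Steurer \cite{LRS} proved superpolynomial bounds for explicit polytopes by reducing general semidefinite relaxations to sums of squares. Their work is the closest in strategy, but its reduction uses entropy maximization and random restrictions, and it concerns approximation in the worst case. Hertrich and Loho \cite{HL} transfer worst-case bounds for linear programs to input convex networks. Average notions of approximation have been treated for polyhedral approximations of the semidefinite cone \cite{Faw} and for intersections of halfspaces in Gaussian space \cite{DNS}. We know of no earlier superpolynomial semidefinite lower bound for approximating a log-concave source in likelihood.

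\subsubsection{Sums of Squares}

The positivity of our perturbation rests on the argument of Grigoriev \cite{Gri} and Schoenebeck \cite{Sch} for parity constraints; see also \cite{KMOW}. Defining a pseudo-expectation by a truncated expansion is in the spirit of pseudo-calibration \cite{BHK}. Robustness to noise is used in \cite{HKP} to relate sums of squares to matrix polynomials of low degree.

\section{Preliminaries}

\subsection{Factorizations}

We use two known facts, from \cite{GPT} and \cite{BDP} respectively, and prove the versions that we need.

\begin{lemma}\label{lem:fact}
Let $S$ be a nonempty spectrahedral shadow of size $N$. There are positive semidefinite matrices $A(z)$ and $B(\ell)$ of order at most $N+1$ such that $\ell(z)=\tr(A(z)B(\ell))$ for every $z\in S$ and every affine function $\ell$ that is nonnegative on $S$.
\end{lemma}
\begin{proof}
Restrict $L$ to the affine hull of $\{L\succeq0\}$. The kernel of $L$ at a relative interior point of this set lies in the kernel of $L$ at every point of the hull. After removing this kernel, the matrix inequality is strictly feasible. By conic duality, $\ell=\tr(B_\ell L)+b_\ell$ on the hull, with $B_\ell\succeq0$ and $b_\ell\geqslant0$. Take $B(\ell)=B_\ell\oplus b_\ell$ and $A(z)=L(z,u)\oplus1$ for any feasible $u$.
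\end{proof}

\begin{lemma}\label{lem:scale}
Let $S(x,w)=\tr(B(x)A(w))\leqslant M$, where the factors are positive semidefinite of order $N$ and $x$ ranges over a finite set. Then the factors can be chosen, of order at most $N$, so that $B(x)\preceq I$ and $\tr A(w)\leqslant NM$.
\end{lemma}
\begin{proof}
Compress all matrices to the range of $\sum_xB(x)$. Let $\bar B$ maximize the determinant over the convex hull of the $B(x)$. After a congruence we may assume $\bar B=I$. Optimality gives $\tr B(x)\leqslant N$, and $\tr A(w)=\tr(\bar BA(w))\leqslant M$. Replace $(B,A)$ by $(B/N,NA)$.
\end{proof}

\subsection{Functions on Product Spaces}

Let $\nu=\nu_0^{\otimes d}$, where $\nu_0$ is a finitely supported distribution on $\R$. A function on the support of $\nu$ has \emph{degree at most $k$} if it is a sum of functions of at most $k$ coordinates each. Every $g$ has the orthogonal decomposition $g=\sum_{S\subseteq[d]}g_S$, where $g_S=\sum_{I\subseteq S}(-1)^{|S\setminus I|}\E[g\mid x_I]$. In particular,
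\begin{equation}\label{eq:ES}
\|g_S\|_q\leqslant2^{|S|}\|g\|_q\qquad(1\leqslant q\leqslant\infty).
\end{equation}
The degree of $g$ is at most $k$ exactly when $g_S=0$ for $|S|>k$. Define $T_zg:=\sum_Se^{-z|S|}g_S$. For $t\geqslant0$, the operator $T_t$ averages $g$ after resampling each coordinate independently with probability $1-e^{-t}$. It is a symmetric Markov semigroup, so the following applies.

\begin{theorem}[Liskevich--Perelmuter \cite{LP}]\label{thm:LP}
For $1<q<\infty$, a symmetric Markov semigroup is contractive on complex $L^q$ throughout the sector $|\arg z|\leqslant\arccos|1-2/q|$. For $q=4$ this angle is $\pi/3$.
\end{theorem}

Operators act entrywise on matrix-valued functions, and $\|B\|_2^2:=\E_\nu\|B\|_F^2$. A \emph{$k$-sum of squares} is a finite sum of terms $GG^T$, where the entries of $G$ have degree at most $k$. Fixing some coordinates does not increase the degree, so $T_t$ preserves $k$-sums of squares.

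\subsection{Log-Concave Measures}

Suppose that $e^{-V}$ is a probability density, where $V$ may take the value $+\infty$, and that $V-\alpha|x|^2/2$ is convex for some $\alpha>0$. Then $\mathrm{Var}(g)\leqslant\alpha^{-1}\E|\nabla g|^2$. Moreover, a $1$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-\alpha t^2/2}$; see \cite{BGL}.

We also use the extension theorem of Wells \cite{Wells,ALM}. If $\|\nabla^2U\|\leqslant\kappa$ on a convex body, then $U$ extends to a $C^1$ function on $\R^d$ whose gradient is $C\kappa$-Lipschitz, with $C$ independent of $d$.

\subsection{Notation}

We write $|x|$ for the Euclidean norm and $B^d$ for its unit ball. For a family $(a_i)$ and an index set $I$, we put $a_I:=\prod_{i\in I}a_i$ whenever no other meaning has been assigned. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Asymptotic notation refers to $d\to\infty$.

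\section{Sums of Squares after Smoothing}\label{sec:sos}

This section proves the following approximation result. For integers $k,n\geqslant1$ and $0<\delta\leqslant1$, set
\begin{equation}\label{eq:omega}
\omega:=3^{-n/2}+\exp\Big(-k\Big(\frac{\delta}{2n\log(8d)}\Big)^{3/2}\Big).
\end{equation}

\begin{theorem}\label{thm:sos}
Let $B$ be an $N\times N$ matrix-valued function on the support of $\nu$ with $0\preceq B\preceq I$. There is a $k$-sum of squares $\Sigma$ with $\|T_\delta B-\Sigma\|_2\leqslant3nN^2\omega$.
\end{theorem}

We apply the noise in $n$ steps. Each step splits off the square of a smoothed function and leaves a positive semidefinite remainder that is smaller by a fixed factor.

\subsection{Removing One Square}

\begin{lemma}\label{lem:peel}
Let $T=T_t$ with $t\geqslant0$, let $B\succeq0$, and put $B_+:=TB-(TB^{1/2})^2$. Then $0\preceq B_+\preceq TB$ and $\|B_+\|_2^2\leqslant\frac13\|B\|_2^2$.
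\end{lemma}
\begin{proof}
We first recall a classical inequality \cite[Chapter X]{Bha}: for $R,S\succeq0$,
\begin{equation}\label{eq:PS}
\|(R-S)^2\|_F\leqslant\|R^2-S^2\|_F.
\end{equation}
Indeed, let $v$ be a unit eigenvector of $R-S$ with eigenvalue $\lambda$. Then $v^T(R^2-S^2)v=\lambda\,v^T(R+S)v$, which has absolute value at least $\lambda^2$. Summing the squares over an eigenbasis gives \eqref{eq:PS}.

Put $R=B^{1/2}$. Given $x$, let $x',x''$ be two independent resamplings of $x$. Then
\[
B_+(x)=\tfrac12\E\big[(R(x')-R(x''))^2\big]\succeq0.
\]
Clearly $B_+\preceq TB$, and hence $\|B_+\|_2\leqslant\|TB\|_2$. By Jensen's inequality and \eqref{eq:PS},
\[
\|B_+\|_2^2\leqslant\tfrac14\E\|B(x')-B(x'')\|_F^2=\tfrac12\big(\|B\|_2^2-\|TB\|_2^2\big)\leqslant\tfrac12\big(\|B\|_2^2-\|B_+\|_2^2\big).
\]
Rearranging proves the claim.
\end{proof}

\subsection{Approximation in $L^4$}

Since the approximants will be squared, we need their errors in $L^4$. The complex-analytic argument below follows the approach to heat smoothing of Eskenazis and Ivanisvili \cite{EI}.

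\begin{lemma}\label{lem:L4}
Let $|r|\leqslant1$, $0<t\leqslant1$ and $\tau=\log(8d)$. There is a function $g$ of degree at most $k$ with $\|T_tr-g\|_4\leqslant\exp(-k(t/2\tau)^{3/2})$.
\end{lemma}
\begin{proof}
By duality it suffices to bound $\Phi(t)$, where $\Phi(z):=\E[\phi\,T_zr]$, $\|\phi\|_{4/3}\leqslant1$, and $\phi$ is orthogonal to the functions of degree at most $k$. Theorem \ref{thm:LP} gives $|\Phi(z)|\leqslant1$ for $|\arg z|\leqslant\pi/3$. On the line $\mathrm{Re}\,z=\tau$, \eqref{eq:ES} gives
\[
|\Phi(z)|\leqslant\sum_{j>k}(2d)^je^{-j\tau}\leqslant e^{-k}.
\]
Consider $\Phi(z)\exp(k(z/2\tau)^{3/2})$ on the triangle $\{|\arg z|\leqslant\pi/3,\ \mathrm{Re}\,z\leqslant\tau\}$. On the two slanted sides $\mathrm{Re}\,z^{3/2}=0$, and on the third side $|z|\leqslant2\tau$. So its modulus is at most one on the boundary. The maximum principle at $z=t$ finishes the proof.
\end{proof}

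\subsection{Proof of Theorem \ref{thm:sos}}

Let $T=T_{\delta/n}$ and $B_0=B$. Define $R_j=B_j^{1/2}$ and $B_{j+1}=TB_j-(TR_j)^2$. By Lemma \ref{lem:peel}, $0\preceq B_j\preceq I$ and $\|B_n\|_2\leqslant3^{-n/2}\sqrt N$. Also
\[
T_\delta B=\sum_{j=0}^{n-1}T^{n-1-j}\big[(TR_j)^2\big]+B_n.
\]
Let $\omega'$ be the second term of \eqref{eq:omega}. Applying Lemma \ref{lem:L4} to the entries of $R_j$ gives a symmetric matrix $G_j$ of degree at most $k$ such that $\Delta_j:=\|G_j-TR_j\|_F$ satisfies $\|\Delta_j\|_4\leqslant N\omega'$. Since $0\preceq TR_j\preceq I$,
\[
\|G_j^2-(TR_j)^2\|_2\leqslant\|2\Delta_j+\Delta_j^2\|_2\leqslant3N^2\omega'.
\]
As $T$ is a contraction, $\Sigma:=\sum_jT^{n-1-j}[G_j^2]$ has the required properties. \qed

\section{An Invariance Principle for Semidefinite Regularizers}\label{sec:inv}

A coupling of $P$ and $\nu$ assigns to each point $w$ a conditional law of $x$, and these laws average to $\nu$. We relax this notion by asking for positivity only on squares of low degree.

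\begin{definition}\label{def:pc}
A \emph{$(k,\varepsilon)$-pseudo-coupling} of $P$ with $\nu$ is a measurable family of linear functionals $\pE_w$, indexed by the support of $P$ and acting on functions of $x$ of degree at most $4k$, such that:
\begin{enumerate}
\item[(i)] $\pE_w1=1$, and $\pE_wg^2\geqslant0$ whenever $\deg g\leqslant2k$;
\item[(ii)] $|\E_P\pE_wg-\E_\nu g|\leqslant d^{-2}\,\E_\nu|g|$ whenever $\deg g\leqslant4k$;
\item[(iii)] $\E_P\pE_w|x-w|^2\leqslant\varepsilon^2d$.
\end{enumerate}
\end{definition}

Condition (i) implies the Cauchy--Schwarz inequality for $\pE_w$ on functions of degree at most $2k$.

\begin{theorem}\label{thm:inv}
Suppose that $\nu_0$ has mean zero, and that $P$ and $\nu$ are supported in $2dB^d$ with $\E|x|^2\leqslant2d$ under both. If they have a $(k,\varepsilon)$-pseudo-coupling, then for every admissible $f$ of size at most $N$, every $n\geqslant1$ and every $0<\delta\leqslant1$,
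\[
|\E_Pf-\E_\nu f|\leqslant C\big((\varepsilon+\delta)d+1+d^2nN^3\omega\big).
\]
\end{theorem}

\begin{proof}
Let $J$ be $T_\delta$ followed by the orthogonal projection onto degree at most $2k$. This is a self-adjoint contraction of $L^2(\nu)$. It fixes constants and satisfies $Jx=e^{-\delta}x$. Assume $f(0)=0$, and let $y(x)$ be the subgradient of least norm at $x$. Consider the two Bregman divergences
\[
S_1(x,w)=f(w)-f(x)-\langle y(x),w-x\rangle,\qquad S_2(x,w)=f(x)-f(w)-\langle y(w),x-w\rangle.
\]
Each is the value, at a point of the epigraph of $f$, of an affine function that is nonnegative on the epigraph. On the two supports, $|f|$, $S_1$ and $S_2$ are at most $Cd^2$.

Let $S$ be either divergence. By Lemmas \ref{lem:fact} and \ref{lem:scale}, $S(x,w)=\tr(B(x)A(w))$ with $0\preceq B\preceq I$, $A\succeq0$ and $\|A\|_F\leqslant CNd^2$. Take $\Sigma$ from Theorem \ref{thm:sos} and put $\Gamma:=JB-\Sigma$. This is the projection of $T_\delta B-\Sigma$ onto degree at most $2k$, so $\|\Gamma\|_2\leqslant CnN^2\omega$. For fixed $w$, the function $\tr(\Sigma A(w))$ is a sum of squares of functions of degree at most $k$. Therefore (i) gives
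\[
\pE_w[JS(\cdot,w)]\geqslant\pE_w\tr(\Gamma A(w))\geqslant-CNd^2\big(\pE_w\|\Gamma\|_F^2\big)^{1/2}.
\]
Averaging over $w$ and applying (ii) to $\|\Gamma\|_F^2$, we obtain
\begin{equation}\label{eq:pos}
\E_P\pE_w[JS(\cdot,w)]\geqslant-Cd^2nN^3\omega.
\end{equation}

It remains to bound the left side from above. With $b(x):=\langle y(x),x\rangle-f(x)$,
\[
JS_1(\cdot,w)=f(w)+\big(Jb-\langle Jy,x\rangle\big)+\langle Jy,x-w\rangle.
\]
The middle term has degree at most $2k+1$ and $L^1$ norm at most $Cd^2$. By (ii), its value under $\E_P\pE_w$ is within $C$ of its mean under $\nu$, which is
\[
-\E_\nu f+(1-e^{-\delta})\E_\nu\langle y,x\rangle\leqslant-\E_\nu f+C\delta d.
\]
Also $\E_P\pE_w|Jy|^2\leqslant2\E_\nu|y|^2\leqslant Cd$. So Cauchy--Schwarz and (iii) bound the contribution of the last term by $C\varepsilon d$. Now \eqref{eq:pos} gives the required lower bound on $\E_Pf-\E_\nu f$.

For the other direction, write
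\[
JS_2(\cdot,w)=Jf-f(w)-e^{-\delta}\langle y(w),x-w\rangle+(1-e^{-\delta})\langle y(w),w\rangle.
\]
By (ii), (iii) and $\E_P|y|^2\leqslant Cd$, its value under $\E_P\pE_w$ is at most $\E_\nu f-\E_Pf+C(\varepsilon+\delta)d+C$. Apply \eqref{eq:pos} again.
\end{proof}

\section{Construction of the Data Source}\label{sec:source}

Fix a small absolute constant $\beta>0$, and set
\[
p=200,\quad m=d^4,\quad\theta=\beta d^{-3/2},\quad R=\log d,\quad s=\lfloor d^{0.9}\rfloor,\quad k=\lfloor d^{0.89}\rfloor.
\]
Let $\Ecal$ be a list of $m$ independent uniform $p$-element subsets of $[d]$, called \emph{edges}. Give the edges independent uniform signs $\sigma_e$, and define
\[
u_e(w):=\theta\sigma_e\prod_{i\in e}w_i,\qquad H:=\sum_{e\in\Ecal}u_e,\qquad U:=\sum_{e\in\Ecal}\log(1+u_e).
\]
On the cube $[-R,R]^d$ we have $|u_e|\leqslant\theta R^p=o(1)$. Let $\mu$ be the product measure obtained by conditioning $\gamma$ on this cube, and let $\Omega:=[-R,R]^d\cap\sqrt{2d}\,B^d$. The source is
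\[
dP:=Z^{-1}\one_\Omega\prod_{e\in\Ecal}(1+u_e)\,d\mu,
\]
where $Z$ is the normalizing constant. It is even, and its potential on $\Omega$ is $V=|w|^2/2-U+\text{const}$.

Each property proved in this section and the next holds with probability $1-o(1)$ over the edges and signs. We let $P_d$ be any realization that has all of them. The constants in Lemmas \ref{lem:hess} and \ref{lem:trunc} do not depend on $\beta$.

\subsection{Expansion}

For a sublist $\Ccal\subseteq\Ecal$, call a vertex \emph{private} if it lies in exactly one edge of $\Ccal$.

\begin{lemma}\label{lem:exp}
Every $\Ccal\subseteq\Ecal$ with $|\Ccal|\leqslant s$ has at most $98|\Ccal|$ pairs $(i,e)$ such that $i\in e\in\Ccal$ and $i$ is not private.
\end{lemma}
\begin{proof}
Reveal the vertices of $j$ given edges one at a time. Each repeats an earlier vertex with conditional probability at most $2pj/d$. For $j\leqslant s$, the probability that some $j$ edges have at least $49j$ repetitions is thus at most
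\[
m^j2^{pj}(2pj/d)^{49j}\leqslant(Cd^{-0.9})^j.
\]
These bounds sum to $o(1)$. A vertex in $l\geqslant2$ edges accounts for $l-1$ repetitions and for $l\leqslant2(l-1)$ pairs.
\end{proof}

\subsection{Log-Concavity}

\begin{lemma}\label{lem:hess}
On $\Omega$ we have $\|\nabla^2H\|\leqslant C\beta$ and $\|\nabla^2U\|\leqslant C\beta$.
\end{lemma}
\begin{proof}
We first claim that, for all $i\neq j$ and all $x^3,\dots,x^p\in\Omega$,
\begin{equation}\label{eq:pairs}
\sum_{e\ni i,j}\ \sum_{(l_3,\dots,l_p)}\ \prod_{r=3}^p(x^r_{l_r})^2\leqslant Cd^2,
\end{equation}
where the inner sum is over the orderings of $e\setminus\{i,j\}$. For fixed arguments, the $m$ edges make independent nonnegative contributions. Each is at most $p!R^{2p}$ and has mean at most $(2d)^{p-2}/\binom dp\leqslant Cd^{-2}$. By the Chernoff bound, \eqref{eq:pairs} fails with probability at most $\exp(-cd^2/R^{2p})$. Take a union bound over $i,j$ and over $d^{-10}$-nets of $\Omega$ in the maximum norm, which involves $\exp(O(d\log d))$ events. Rounding to the nets changes the left side by $o(1)$. This proves the claim.

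Now fix the edges and consider the multilinear form
\[
\Lambda(x^1,\dots,x^p):=\theta\sum_e\sigma_e\sum_{(l_1,\dots,l_p)}\prod_{r=1}^px^r_{l_r},
\]
where the inner sum is over the orderings of $e$. Let $x^1,x^2\in B^d$ and $x^3,\dots,x^p\in\Omega$. By Cauchy--Schwarz and \eqref{eq:pairs}, the squared coefficients of the signs sum to at most $C\theta^2d^2=C\beta^2/d$. Each of the bodies $B^d$ and $\Omega$ has a $\frac1{2p}$-net in its own norm with at most $(4p+1)^d$ points. Hoeffding's inequality and a union bound give $|\Lambda|\leqslant C\beta$ on the product of the nets. By multilinearity, the supremum over the product of the bodies is at most twice as large. The bound for $H$ follows, since $\langle v,\nabla^2H(x)v'\rangle=\Lambda(v,v',x,\dots,x)/(p-2)!$.

Finally, $\rho(u):=\log(1+u)-u$ satisfies $|\rho'(u)|\leqslant2|u|$ and $|\rho''(u)|\leqslant2$ for small $u$. For $i\neq j$, \eqref{eq:pairs} therefore gives
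\[
|\partial_{ij}(U-H)|\leqslant C\theta^2|x_ix_j|\sum_{e\ni i,j}\prod_{l\in e\setminus\{i,j\}}x_l^2\leqslant C\theta^2d^2|x_ix_j|.
\]
Similarly $|\partial_{ii}(U-H)|\leqslant C\theta^2\sum_{e\ni i}\prod_{l\in e\setminus\{i\}}x_l^2\leqslant C\theta^2d^2|x|^2$. Thus $\|\nabla^2(U-H)\|\leqslant C\theta^2d^3=C\beta^2$.
\end{proof}

For small $\beta$ this gives $\frac12I\preceq\nabla^2V\preceq2I$ on $\Omega$.

\subsection{Truncating the Density}

The next lemma lets us compute expectations using only products of at most $s$ edges, where Lemma \ref{lem:exp} is available.

\begin{lemma}\label{lem:trunc}
Consider a family of $e^{o(s)}$ pairs $(g,\Dcal)$, where $g$ is a bounded function on the cube and $\Dcal\subseteq\Ecal$ has at most $s/2$ edges. The family may depend on the edges, but not on the signs. With probability $1-o(1)$, every pair satisfies
\[
\Big|\E_\mu\Big[\one_\Omega\,g\prod_{e\notin\Dcal}(1+u_e)\Big]-\sum_{\substack{\Ccal\subseteq\Ecal\setminus\Dcal\\|\Ccal|+|\Dcal|\leqslant s}}\E_\mu[g\,u_\Ccal]\Big|\leqslant e^{-s/4}\|g\|_\infty.
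\]
\end{lemma}
\begin{proof}
Let $w,w'$ be independent with law $\mu$, and put
\[
W:=\E\Big[\one_\Omega(w)\one_\Omega(w')\prod_e(1+4\theta^2w_ew'_e)\Big].
\]
All factors are positive. For $w,w'\in\Omega$, the overlap $r=\langle w,w'\rangle/d$ has $|r|\leqslant2$. Comparing sampling with and without replacement shows that the mean of $w_ew'_e$ over a uniform edge is $r^p+O(R^{2p}/d)$. Hence the mean of the product over the choice of edges is at most
\[
\exp\big(2^p\beta^2dr^2+CR^{2p}\big).
\]
For fixed $w\in\Omega$, the variable $\sqrt d\,r$ is subgaussian with variance proxy $2$. So $\E\exp(2^p\beta^2dr^2)\leqslant\sqrt2$ when $2^p\beta^2\leqslant1/8$. By Markov's inequality, $W\leqslant e^{\sqrt d}$ with probability $1-o(1)$. Fix such edges.

The difference in the statement equals
\[
\sum_{|\Ccal|>s-|\Dcal|}\E_\mu[\one_\Omega\,g\,u_\Ccal]-\sum_{|\Ccal|\leqslant s-|\Dcal|}\E_\mu[\one_{\Omega^c}\,g\,u_\Ccal],
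\]
with $\Ccal$ disjoint from $\Dcal$. Since $\mu(\Omega^c)\leqslant e^{-cd}$, the second sum has absolute value at most $(m+1)^se^{-cd}\|g\|_\infty$. The products $\sigma_\Ccal$ are orthonormal, so the mean square of the first sum over the signs is at most
\[
2^{-s}\sum_{\Ccal\subseteq\Ecal}(4\theta^2)^{|\Ccal|}\Big(\E_\mu\Big[\one_\Omega\,g\prod_{e\in\Ccal}w_e\Big]\Big)^2\leqslant2^{-s}W\|g\|_\infty^2.
\]
In the last step we wrote each square as an expectation over $(w,w')$ and summed over $\Ccal$. By Chebyshev's inequality, the claimed bound fails for a given pair with probability at most $4\cdot2^{-s}e^{s/2+\sqrt d}\leqslant e^{-s/10}$. Take a union bound.
\end{proof}

\begin{corollary}\label{cor:mom}
We have $|Z-1|\leqslant e^{-s/4}$, $\E_P|w|^2=(1+o(1))d$ and $\E_PH=(1+o(1))\beta^2d$. The entropy $h:=\E_PV$ satisfies $e^{h/d}\to e^{-\beta^2/2}\sqrt{2\pi e}$.
\end{corollary}
\begin{proof}
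Apply Lemma \ref{lem:trunc} with $\Dcal=\emptyset$ to the functions $1$, $w_i^2$, $w_e$ and $w_e^2$. The term $\E_\mu[gu_\Ccal]$ vanishes unless $g$ depends on every private vertex of $\Ccal$. By Lemma \ref{lem:exp} there are at least $102|\Ccal|$ private vertices, and no edge is repeated. So the only nonzero terms with $\Ccal\neq\emptyset$ have $g=w_e$ and $\Ccal=\{e\}$. This gives the bound on $Z$, and uniformly in $i$ and $e$,
\[
\E_Pw_i^2=1+o(1),\qquad\E_Pu_e=(1+o(1))\theta^2,\qquad\E_Pu_e^2=(1+o(1))\theta^2.
\]
Since $m\theta^2=\beta^2d$, the formula for $\E_PH$ follows, and $\E_PU=(\frac12+o(1))\beta^2d$. Finally, $h=\frac d2\log(2\pi)+\frac12\E_P|w|^2-\E_PU+o(1)$.
\end{proof}

\section{A Pseudo-Coupling with White Noise}\label{sec:coupling}

In this section we prove the following result and deduce Theorem \ref{thm:white}.

\begin{proposition}\label{prop:pc}
There is a centered distribution $\nu_0$, uniform on $d$ points and at quadratic Wasserstein distance $o(1)$ from $\mathcal N(0,1)$, such that $P$ has a $(k,o(1))$-pseudo-coupling with $\nu=\nu_0^{\otimes d}$.
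\end{proposition}

\subsection{Splitting an Interaction}

Let $w\sim\mu$. Let $\xi_1,\dots,\xi_d$ be independent of $w$ and of each other, with density $\frac12e^{-|t|}$. Put $\zeta_i=\mathrm{sign}(\xi_i)$ and $z_i=w_i+\xi_i/R$. Expectations without a subscript in this section refer to these variables.

Divide $\R$ into $d$ intervals of equal probability under the law of $z_i$. Let $x_i$ be the conditional mean of $z_i$ given its interval, and let $\nu_0$ be the law of $x_i$. The intervals inside $[-d^{1/4},d^{1/4}]$ contribute at most $4d^{-1/2}$ to $\E(x_i-z_i)^2$. The others have total probability $o(1)$, and $\E z_i^4\leqslant C$. Hence
\begin{equation}\label{eq:close}
\E(x_i-w_i)^2=o(1).
\end{equation}
In particular, $\nu_0$ is at Wasserstein distance $o(1)$ from $\mathcal N(0,1)$.

Let $\lambda(t):=1-e^{(t^2-R^2)/2}$ and define
\[
a_i:=R\,\lambda(w_i)\,\zeta_i,\qquad b_i:=w_i-a_i.
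\]
For a smooth compactly supported $\phi$, integration by parts in $w_i$ and then in $\xi_i$ gives
\[
\E[w_i\phi(z_i)]=\E[\lambda(w_i)\phi'(z_i)]=\E[a_i\phi(z_i)].
\]
Thus $w_i=a_i+b_i$, where $a_i$ is a multiple of $\zeta_i$ once $w$ is given, and $\E[b_i\mid z_i]=0$. Split the expansion of $\prod_{i\in e}(a_i+b_i)$ by setting
\begin{equation}\label{eq:split}
v_e:=-\theta\sigma_e\sum_{\substack{I\subseteq e\\|I|\geqslant100}}a_Ib_{e\setminus I},\qquad\text{so that}\qquad u_e+v_e=\theta\sigma_e\sum_{\substack{I\subseteq e\\|I|<100}}a_Ib_{e\setminus I}.
\end{equation}
Put $\psi_e:=v_e/(1+u_e)$. For fixed $w$ this is a multilinear polynomial in $(\zeta_i)_{i\in e}$, and all its monomials have degree at least $100$. The absolute values of its coefficients sum to at most $2\theta(4R)^p\leqslant1$. The same bound holds for $v_e$.

We define
\begin{equation}\label{eq:pE}
\pE_wg:=\sum_{\Dcal\subseteq\Ecal,\ |\Dcal|\leqslant s}\E[g(x)\,\psi_\Dcal\mid w].
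\end{equation}
Without the restriction on $|\Dcal|$, this would reweight the noise so that each factor $1+u_e$ of the density becomes $1+u_e+v_e$.

\subsection{Positivity}

Fix $w$ and the magnitudes $|\xi_i|$. Then $\zeta$ is uniform on $\{\pm1\}^d$, and $g(x)$ is a polynomial in $\zeta$ of degree at most $\deg g$. The right side of \eqref{eq:pE} is affine in each $\psi_e$. Each $\psi_e$ is a convex combination of $0$ and of signed monomials $\epsilon_e\zeta_{I_e}$ with $I_e\subseteq e$ and $|I_e|\geqslant100$. So we may assume that every $\psi_e$ is zero or such a monomial, and discard the edges for which it is zero. The rest is the argument of \cite{Gri,Sch}.

Let $\partial\Dcal$ be the symmetric difference of the sets $I_e$, $e\in\Dcal$. It contains every private vertex that belongs to one of these sets. By Lemma \ref{lem:exp},
\begin{equation}\label{eq:bdry}
|\partial\Dcal|\geqslant2|\Dcal|\qquad\text{whenever }|\Dcal|\leqslant s.
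\end{equation}
For the original $\psi_e$, this implies
\begin{equation}\label{eq:vanish}
\E[g(x)\psi_\Dcal\mid w]=0\qquad\text{whenever }\tfrac12\deg g<|\Dcal|\leqslant s.
\end{equation}
In particular $\pE_w1=1$.

For sets $S,T$ with at most $2k$ elements, write $S\sim T$ if $S\triangle T=\partial\Dcal$ for some $\Dcal$ with $|\Dcal|\leqslant s$. By \eqref{eq:bdry}, such a $\Dcal$ has at most $2k$ edges. It is unique, because the symmetric difference of two candidates has at most $4k\leqslant s$ edges and empty boundary. Call it $\Dcal_{ST}$. For the same reason $\sim$ is an equivalence relation, and $\Dcal_{ST}=\Dcal_{SS_0}\triangle\Dcal_{S_0T}$ for any $S_0$ in the class of $S$ and $T$.

The functional \eqref{eq:pE} maps $\zeta_S\zeta_T$ to zero if $S\not\sim T$, and to $\epsilon_{\Dcal_{SS_0}}\epsilon_{\Dcal_{TS_0}}$ otherwise. Its moment matrix is therefore block diagonal, with positive semidefinite blocks of rank one. This proves condition (i) of Definition \ref{def:pc}.

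\subsection{The Marginal and the Cost}

Let $\chi$ be the indicator that at most $4k$ specified coordinates of $x$ take specified values. Apply Lemma \ref{lem:trunc} to all pairs $(g,\Dcal)$ with $|\Dcal|\leqslant2k$ and $g=\sigma_\Dcal\,\E[\chi v_\Dcal\mid w]$. These functions are bounded by one and do not depend on the signs. There are $e^{O(k\log d)}=e^{o(s)}$ pairs. Using \eqref{eq:vanish}, we obtain
\begin{align*}
Z\,\E_P\pE_w\chi
&=\sum_{|\Dcal|\leqslant2k}\E\Big[\one_\Omega\,\chi\,v_\Dcal\prod_{e\notin\Dcal}(1+u_e)\Big]\\
&=\sum_{\substack{\Ccal\cap\Dcal=\emptyset\\|\Ccal|+|\Dcal|\leqslant s}}\E[\chi\,v_\Dcal u_\Ccal]+O(e^{-s/5})
=\sum_{|\Ccal|\leqslant s}\E\Big[\chi\prod_{e\in\Ccal}(u_e+v_e)\Big]+O(e^{-s/5}).
\end{align*}
In the second line we restored the terms with $2k<|\Dcal|\leqslant s$, which vanish by \eqref{eq:vanish}.

Let $0<|\Ccal|\leqslant s$. By Lemma \ref{lem:exp}, some edge of $\Ccal$ has at most $98$ vertices that are not private. By \eqref{eq:split}, each monomial of $u_e+v_e$ contains at least $101$ factors $b_i$. So each term in the expansion of $\prod_{e\in\Ccal}(u_e+v_e)$ contains a factor $b_i$ at a private vertex. Given $z$, different coordinates are independent, $\chi$ is constant, and $b_i$ has mean zero. Thus only $\Ccal=\emptyset$ contributes. With the bound on $Z$, this gives
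\[
|\E_P\pE_w\chi-\E_\nu\chi|\leqslant Ce^{-s/5}.
\]
By \eqref{eq:ES}, a function $g$ of degree at most $4k$ is a linear combination of such indicators, with coefficients of total absolute value at most $(d+1)^{4k}(2d)^{4k}\E_\nu|g|=e^{o(s)}\E_\nu|g|$. This proves condition (ii).

For fixed $w$, the function $(x_i-w_i)^2$ has degree one. By \eqref{eq:vanish},
\[
\pE_w(x_i-w_i)^2=\E[(x_i-w_i)^2\mid w_i]=:g_i(w_i).
\]
Since $x_i^2\leqslant d\,\E x_i^2\leqslant2d$, we have $0\leqslant g_i\leqslant Cd$. Apply Lemma \ref{lem:trunc} to the pairs $(g_i,\emptyset)$. As in Corollary \ref{cor:mom}, only the empty product contributes. So $\E_Pg_i=\E_\mu g_i+o(1)=o(1)$ by \eqref{eq:close}, uniformly in $i$. This proves condition (iii), and Proposition \ref{prop:pc} follows. \qed

\subsection{Proof of Theorem \ref{thm:white}}

The measures $P$ and $\nu$ satisfy the hypotheses of Theorem \ref{thm:inv}. Take $\delta=1/\log d$ and $n=\lceil d^{0.35}\rceil$. The exponent in the second term of \eqref{eq:omega} has order $d^{0.365}/\log^3d$, so $\omega\leqslant\exp(-cd^{0.35})$. For $N\leqslant\exp(d^{0.34})$, Theorem \ref{thm:inv} gives $|\E_Pf-\E_\nu f|=o(d)$.

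Couple $x\sim\nu$ with $G\sim\gamma$ so that $\E|x-G|^2=o(d)$. Admissibility gives $|f(x)-f(G)|\leqslant(\sqrt d+|x|+|G|)\,|x-G|$. Hence $|\E_\nu f-\E_\gamma f|=o(d)$. \qed

\section{Consequences for Regularization}\label{sec:cons}

We now prove Theorem \ref{thm:main}. Fix a sequence $\eta=\eta_d\to0$ with $\eta\geqslant1/\log d$, such that the deviation in Theorem \ref{thm:white} is at most $\eta d$. We will use that a second-order cone constraint, or a constraint $|v|^2\leqslant t$ with $v\in\R^d$, adds $d+1$ to the size of a representation.

\subsection{The Unconstrained Optimum}

Let $K$ be a star body of unit volume and $F=F(K;P)$. By \cite[Proposition 1]{LOSC}, $e^{-\|x\|_{tK}}/(t^dd!)$ is a probability density for every $t>0$. Cross-entropy is at least entropy, so $t=F/d$ gives
\[
h\leqslant d+d\log(F/d)+\log d!=d\log F+O(\log d).
\]
Thus $F_*(P)\geqslant(1-o(1))e^{h/d}$.

Conversely, let $t=d^{2/3}$ and $K_0=\{x\in\Omega:V(x)\leqslant h+t\}$. Then $\vol_d(K_0)\leqslant e^{h+t}$. As $V$ is even and convex, $V(0)\leqslant h$, and convexity along rays gives
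\[
\|x\|_{K_0}\leqslant1+|V(x)-h|/t\qquad(x\in\Omega).
\]
Moreover $\mathrm{Var}_P(V)\leqslant2\E_P|\nabla V|^2\leqslant Cd$. So $F(K_0;P)\leqslant1+o(1)$, and the unit-volume dilate of $K_0$ has objective at most $(1+o(1))e^{h/d}$. Corollary \ref{cor:mom} now gives the limit of $F_*(P)$.

\subsection{The Semidefinite Optimum}

The unit-volume ball has size at most $d+1$. Its objective is $\vol_d(B^d)^{1/d}\E_P|x|\leqslant\sqrt{2\pi e}+o(1)$. For the matching lower bound, let $K$ be a unit-volume convex body of size at most $\exp(d^{1/3})$ with the origin in its interior. Put $F=F(K;P)$ and $K'=(1+\eta)FK$.

Markov's inequality gives $P(K')\geqslant\eta/2$. The function $\dist(\cdot,K')$ has variance at most $2$ under $P$, so its mean is at most $2/\sqrt\eta$. Applying Theorem \ref{thm:white} to $\sqrt d\,\dist(\cdot,K')$ gives $\E_\gamma\dist(x,K')\leqslant2\eta\sqrt d$. Hence $K'+4\eta\sqrt d\,B^d$ has Gaussian measure at least $1/2$. Outside a set of measure $o(1)$, the Gaussian density is at most $(2\pi e)^{-d/2}e^{d^{2/3}}$. Therefore
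\begin{equation}\label{eq:big}
\vol_d\big(K'+4\eta\sqrt d\,B^d\big)^{1/d}\geqslant\sqrt{2\pi e}-o(1).
\end{equation}

It remains to remove the ball, which we do by the packing proof of the dual Sudakov inequality \cite{LT}. For small $\beta$, Wells' theorem extends $U$ to a function $\tilde U$ on $\R^d$ with $\frac1{10}$-Lipschitz gradient. By symmetrizing we may take $\tilde U$ even. Let $\tilde P$ have density proportional to $e^{-\tilde V}$, where $\tilde V=|x|^2/2-\tilde U$. This measure is centered and $\frac9{10}$-strongly log-concave. Concentration of $|x|$ and of the coordinates gives $\tilde P(\Omega)\geqslant1/2$, and $P$ is $\tilde P$ conditioned on $\Omega$.

Let $S=4F(K\cap-K)$. Since $P$ is even, Markov's inequality gives $P(S)\geqslant1/2$, and so $\tilde P(S)\geqslant1/4$. Using symmetry and $\tilde V(x+v)+\tilde V(x-v)\leqslant2\tilde V(x)+2|v|^2$, we get
\[
\tilde P(v+S)\geqslant e^{-|v|^2}\tilde P(S)\geqslant\tfrac14e^{-|v|^2}.
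\]
A maximal family of disjoint translates $v+S$ with $|v|\leqslant\sqrt{\eta d}$ thus has at most $4e^{\eta d}$ members. The corresponding translates of $2S$ cover $\sqrt{\eta d}\,B^d$. After scaling by $4\sqrt\eta$, we see that $4\eta\sqrt d\,B^d$ is covered by $4e^{\eta d}$ translates of $32\sqrt\eta\,FK$. Since $K$ is convex and has unit volume,
\[
\vol_d\big(K'+4\eta\sqrt d\,B^d\big)\leqslant4e^{\eta d}\big((1+\eta+32\sqrt\eta)F\big)^d.
\]
With \eqref{eq:big} this gives $F\geqslant\sqrt{2\pi e}-o(1)$, and completes the proof of Theorem \ref{thm:main}(a). \qed

\subsection{Denoising}

By Corollary \ref{cor:mom}, the estimator $Y/2$ has error $\frac14\E|X-G|^2=\frac d2+o(d)$, and $\E\langle Y,X-G\rangle=o(d)$. Expanding the square around $Y/2$ shows that every square-integrable estimator $D$ satisfies
\begin{equation}\label{eq:risk}
\E|D(Y)-X|^2=\frac d2+\E|D(Y)-Y/2|^2-\E\langle D(Y),X-G\rangle+o(d),
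\end{equation}
where the last term does not depend on $D$.

Let $D=\prox_f$ with $f$ of size at most $\exp(d^{1/3})$. We may assume that its error is at most $d$. Since $D$ is $1$-Lipschitz, this forces $|D(0)|\leqslant C\sqrt d$. The Moreau envelope $M(y)=\min_x\{f(x)+\frac12|x-y|^2\}$ is convex and has size at most $\exp(d^{1/3})+d+1$. Its gradient $y-D(y)$ is $1$-Lipschitz \cite{Mor}. Define
\[
\phi(t):=\E\,M\big(tX+\sqrt{2-t^2}\,G\big),\qquad0\leqslant t\leqslant1.
\]
For fixed $G$, the integrand is a function of $X$ that becomes admissible after division by $C(1+|G|/\sqrt d)$. By Theorem \ref{thm:white}, $\phi(t)$ is within $C\eta d$ of $\E M(\sqrt2\,G)$ for every $t$. The derivative $\phi'$ is $Cd$-Lipschitz on $[0,1]$. Comparing $\phi(1)$ with $\phi(1-\sqrt\eta)$ therefore gives
\[
|\E\langle Y-D(Y),X-G\rangle|=|\phi'(1)|\leqslant C\sqrt\eta\,d.
\]
So the inner product in \eqref{eq:risk} is $o(d)$, which proves the lower bound.

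For the upper bound, note that $H$ is multilinear and homogeneous of degree $p$. Hence $\E\langle\nabla H(Y),G\rangle=\E\Delta H(Y)=0$, and
\[
\E\langle\nabla H(Y),X\rangle=\E\langle\nabla H(X),X\rangle=(p+o(1))\beta^2d.
\]
If $G\in\Omega$, then $Y/2\in\Omega$, and Lemma \ref{lem:hess} and homogeneity give $|\nabla H(Y)|^2\leqslant Cd$. The event $G\notin\Omega$ has probability at most $e^{-c\log^2d}$, while $\E|\nabla H(Y)|^4\leqslant d^C$. Thus $\E|\nabla H(Y)|^2\leqslant Cd$. By \eqref{eq:risk}, the estimator $Y/2+t\nabla H(Y)$ has error at most $(\frac12-c)d$ for a small constant $t>0$.

The posterior mean $\E[X\mid Y=y]$ does at least as well. It is the gradient of the convex function $\log\E e^{\langle X,y\rangle-|X|^2/2}$. The Hessian of this function is the posterior covariance, which is at most $I$ because $P$ is log-concave. By Moreau's theorem \cite{Mor}, a $1$-Lipschitz gradient of a convex function equals $\prox_f$ for some closed proper convex $f$. This completes the proof of Theorem \ref{thm:main}(b). \qed

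\section{Conclusion and Discussion}

We have shown that the optimal regularizer of a source can be convex, and nearly matched by a convex gauge that is easy to evaluate, while remaining out of reach of every semidefinite model of size $\exp(d^{1/3})$. The obstruction lies in the representation, so neither more data nor better training can remove it. Several questions remain open.

\paragraph{The size of the representation.} A convex body is approximated to any fixed relative accuracy by a polytope with $\exp(O(d))$ facets. Our lower bound is only stretched exponential. The main loss occurs in Theorem \ref{thm:sos}, where the noise is divided among many steps.

\paragraph{The size of the gap.} The constant $\beta$ from our proof is very small, and we have not tried to optimize it. The worst ratio $F_N/F_*$ over log-concave sources, for $N$ polynomial in $d$, is not known.

\paragraph{Interactions of lower order.} Our source uses interactions of order $200$. For a convex cubic polynomial $V$ on a convex domain, the Bregman divergence equals $(x-w)^T(\frac16\nabla^2V(x)+\frac13\nabla^2V(w))(x-w)$, which has a positive semidefinite factorization of order $2d+2$. It would be interesting to know whether the obstruction already appears at order four, and whether it appears in natural data.

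\end{document}
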